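# Long steps in the Bregman primal–dual method and application to nondegenerate sparse semidefinite programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bregman primal–dual method of Jiang and Vandenberghe uses sparse Cholesky factorizations in place of eigenvalue decompositions, but it solves only the centering problem of a semidefinite program. We set the barrier parameter to zero and ask how long the steps that pass its line search test can be. We assume that the program has a trace normalization, a strictly complementary solution, and a unique nonzero optimal dual slack. The test then admits steps comparable to the sum of all previous steps, provided they are separated by steps of two shorter lengths. With an explicit rule for the trial steps, the method finds in $k$ iterations, from any starting point, a primal–dual pair with error at most $\exp(-k^{1/3-o(1)})$. With bounded steps the error is at least of order $1/k$. The rates are asymptotic, with problem-dependent constants, and assume exact proximal steps.

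## 1 Introduction

A logarithmic barrier is an attractive Bregman kernel for sparse semidefinite programming, because its proximal operator preserves sparsity. Its drawback is that solutions on the boundary of the cone are infinitely far from every iterate. In this paper we show that the resulting slow convergence can be overcome by the choice of step sizes.

We consider the semidefinite program (SDP)

$$
\begin{array}{ll}\text{minimize}&\mathbf{tr}(CX)\\ \text{subject to}&\mathcal A(X)=b,\quad \mathbf{tr}(NX)=1,\quad X\in K,\end{array}\tag{1}
$$

where $\mathcal A(X)=(\mathbf{tr}(A_1X),\dots,\mathbf{tr}(A_mX))$ and $N\succ0$. The matrices $C$, $A_i$, $N$ lie in the space $\mathbf S^n_E$ of symmetric matrices with a chordal sparsity pattern $E$. With $\Pi_E$ the projection on this space, $K=\Pi_E(\mathbf S^n_+)$ is the cone of matrices with a positive semidefinite completion. Its barrier is

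$$
\phi(X)=\sup_{S\in\mathbf S^n_E,\ S\succ0}\big(\log\det S-\mathbf{tr}(XS)\big).
$$

Jiang and Vandenberghe [12] add $\mu\phi(X)$ to the objective, with $\mu>0$. They solve this centering problem by the Bregman primal–dual hybrid gradient (PDHG) method [4] with kernel $\phi$, and they introduce a line search for the step sizes $\tau_k$. Their error bound is inversely proportional to $\sum_{i<k}\tau_i$, and they prove that this sum grows at least linearly. We ask how fast it can grow when $\mu=0$.

**Contributions** We give a rule for the trial steps under which $\sum_{i<k}\tau_i$ grows at least as fast as $\exp(k^{1/3-o(1)})$. The result requires strict complementarity and a unique nonzero optimal dual slack. At iterations identified by a residual test, the distance to the solution set is inversely proportional to this sum. The updates, the line search condition, and the ratio of primal and dual steps are those of [12]. No restarts are used and no linear equations involving $\mathcal A$ are solved. For linear programs that satisfy the same assumptions, the exponent improves to $1/2$.

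Long steps are possible because the line search compares the change in the residual with the Bregman distance traveled. Along the central path the first quantity vanishes and the second does not. Deviations from the path oscillate on two time scales and are amplified by a long step. We damp them with steps of two shorter lengths.

We also show that, under the same assumptions, bounded steps cannot give an error of smaller order than $1/k$.

**Related work** Bregman methods with steep kernels and bounded steps typically converge sublinearly to boundary solutions [3]. For mirror descent with a logarithmic barrier and constant steps, De Marchi, Malitsky, and Taylor [6] obtain the tight rate $O(\log k/k)$. The Bregman proximal point method follows the central path when the objective is linear [10], and it converges linearly with geometrically growing steps [6]. Applied to (1), however, each of its iterations solves a full centering problem. Other methods apply a splitting algorithm to a sequence of barrier problems [15, 18].

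Linear convergence under strict complementarity is known locally for Euclidean PDHG [11], and globally for the method of Ding and Yang [7]. These rates are faster than ours, but both methods need eigenvalue decompositions in every iteration. We know of no earlier superpolynomial rate for the iteration of [12] on the SDP itself, or for a line search of this type [12, 16] with a barrier kernel.

The idea of interleaving long and short steps comes from work on gradient descent [2, 8]. The closest papers are those of Kelner *et al.* [13], who nest step sizes for objectives with several scales, and of Davis, Drusvyatskiy, and Jiang [5], who obtain nearly linear local convergence under fourth-order growth. We use the nesting of the former and the reduction to a "ravine" of the latter. Our iteration differs in that it has momentum, its potential changes with time, and every step must pass a test. We also use two known features of the central path: its analyticity at the boundary [9], and the clustering of the eigenvalues of the Schur complement matrix [17]. The forms we need are proved below.

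**Outline** Section 2 states the algorithm and the main result. Section 3 expresses the iteration in terms of a dual potential, and Section 4 proves the result. Section 5 contains lower bounds for bounded steps.

## 2 Bregman primal–dual method with long steps

### 2.1 Iteration and line search condition

For $X\in\mathbf{int}\,K$, the matrix $S=-\nabla\phi(X)$ is the unique positive definite matrix in $\mathbf S^n_E$ with $\Pi_E(S^{-1})=X$. We write $Z=S^{-1}$. The Bregman distance of $\phi$ is

$$
d(X',X)=\mathbf{tr}(SZ')-\log\det(SZ')-n .
$$

Fix $\beta>0$ and $\delta\in(0,1)$. Choose any $z_0$ and any $X_0\in\mathbf{int}\,K$ with $\mathbf{tr}(NX_0)=1$. With $r_k=\mathcal A(X_k)-b$ and $\sigma_k=\beta\tau_k$, the iteration is

$$
\begin{aligned}
\bar z_{k+1}&=z_k+\sigma_kr_k,\\
X_{k+1}&=\operatorname*{argmin}_{\mathbf{tr}(NX)=1}\Big(\mathbf{tr}(CX)+\bar z_{k+1}^T\mathcal A(X)+\frac1{\tau_k}d(X,X_k)\Big),\\
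z_{k+1}&=z_k+\sigma_kr_{k+1}.
\end{aligned}\tag{2}
$$

This is [12, (7)] with $\mu=0$, $\theta_k=\tau_k/\tau_{k-1}$, and $z_{-1}=z_0-\sigma_{-1}r_0$. The primal update amounts to

$$
S_{k+1}=S_k+\tau_k\big(C+\mathcal A^*(\bar z_{k+1})\big)+\nu N,\tag{3}
$$

where the scalar $\nu$ is determined by $\mathbf{tr}(NZ_{k+1})=1$. It is computed with sparse Cholesky factorizations [12, §2.5]. As in [12], the analysis treats this step as exact.

Since $z_{k+1}-\bar z_{k+1}=\sigma_k(r_{k+1}-r_k)$, the line search condition [12, (36)] is equivalent to

$$
\beta\tau_k^2\|r_{k+1}-r_k\|^2\le2\delta^2d(X_{k+1},X_k).\tag{4}
$$

**Short steps** Let $L\ge\|N^{-1/2}\mathcal A^*(w)N^{-1/2}\|_2$ for all unit vectors $w$; any crude bound will do. If $h>0$ satisfies $\sqrt\beta\,hL\le\delta$, then $\tau_k=h$ satisfies (4).

*Proof.* For $Z\succ0$ with $\mathbf{tr}(NZ)=1$ and a unit vector $w$,

$$
\|Z^{1/2}\mathcal A^*(w)Z^{1/2}\|_F\le L.\tag{5}
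$$

Hence $\|r_{k+1}-r_k\|\le L\|Z^{-1/2}(Z_{k+1}-Z_k)Z^{-1/2}\|_F$ for every $Z$ on the segment $[Z_k,Z_{k+1}]$. Taylor's formula for $-\log\det$ gives $\|r_{k+1}-r_k\|^2\le2L^2d(X_{k+1},X_k)$. □

### 2.2 Algorithm

We call $t_k=\sum_{i<k}\tau_i$ the *clock*. The algorithm runs in cycles. At the start of a cycle, with clock $t$, a parameter $\lambda$ is set by one of two rules.

- *Constant parameter:* $\lambda\ge1$ is fixed.
- *Increasing parameter:* $\lambda=\log\log(t+16)$.

The cycle then consists of three parts.

1. Take $M=\lceil\lambda\log(t+2)\rceil$ *short steps* of size $h$.

2. Call the current index $k$ a *checkpoint* if
$$
\sqrt\beta\,\max\{\|r_{k-1}\|,\|r_k\|\}\le\lambda^2/t_k^3.\tag{6}
$$
At a checkpoint set $\bar\tau=t_k/\lambda^2$ (a *long step*). Otherwise set $\bar\tau=\sqrt{t_k}/\lambda$ (a *medium step*).

3. Take one step, with the first of the sizes $\max\{h,2^{-i}\bar\tau\}$, $i=0,1,\dots$, that satisfies (4).

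In [12] a trial step is never smaller than the previous step. We drop this restriction in order to return to the size $h$.

The guarantee of [12] is not lost. Let $X_k^{\rm avg}=t_k^{-1}\sum_{i<k}\tau_iX_{i+1}$, and suppose only that (1) has a feasible point $\hat X\in\mathbf{int}\,K$. The bound [12, (48)] holds for all steps that satisfy (4). We apply it at the point $(1-1/t_k)X^\star+\hat X/t_k$, where $X^\star$ is optimal. At this point $\phi\le\phi(\hat X)+n\log t_k$. This standard device (see [6, Proposition 1]) gives, for each fixed $\gamma>0$,

$$
\mathbf{tr}(CX_k^{\rm avg})-\mathbf{tr}(CX^\star)+\gamma\|\mathcal A(X_k^{\rm avg})-b\|\le\frac{n\log t_k+O(1)}{t_k}.\tag{7}
$$

### 2.3 Main result

The dual of (1) maximizes $-b^Tz-\nu$ subject to $S=C+\mathcal A^*(z)+\nu N\succeq0$. We make two assumptions.

1. The dual optimum is attained, the optimal slack $S^\star$ is unique, and $S^\star\ne0$.
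2. Some primal solution has a positive semidefinite completion $Z^\star$ with $Z^\star S^\star=0$ and $Z^\star+S^\star\succ0$.

The primal solution need not be unique. Uniqueness of $S^\star$ follows from primal nondegeneracy, and nondegeneracy and strict complementarity are generic properties [1]. For the maximum cut relaxation, $S^\star$ is always unique. The condition $S^\star\ne0$ only excludes objectives that are constant on the feasible set.

**Rate of convergence** *Suppose assumptions 1 and 2 hold. Use the increasing parameter, or a constant parameter $\lambda\ge\lambda_0$, where $\lambda_0$ depends on the data and on $\beta,\delta,h,X_0$. Then only finitely many trial steps are rejected, and there are infinitely many checkpoints. For some $c>0$ and all large $k$,*

$$
t_k\ge\begin{cases}\exp(ck^{1/3})&\text{constant parameter,}\\ \exp\big(ck^{1/3}/(\log k)^{5/3}\big)&\text{increasing parameter.}\end{cases}\tag{8}
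$$

*There is a primal–dual solution $(X^\infty,z^\infty)$ such that the last checkpoint $j\le k$ satisfies*

$$
\|X_j-X^\infty\|_F=O(1/t_k),\qquad\|z_j-z^\infty\|=O(\lambda^2/t_k^2),\qquad\|r_j\|=O(\lambda^2/t_k^3).\tag{9}
$$

*If $C$, $A_i$, $N$ are diagonal, the exponents $1/3$ and $5/3$ in (8) can be replaced with $1/2$ and $3/2$.*

The assumptions imply strict feasibility (Section 3.3), so (7) also holds with the clock (8). No rate is claimed for individual iterates between checkpoints.

## 3 Dual potential and central path

### 3.1 Normalization

The iteration can be written in terms of $S_k$ and $Z_k$, so sparsity plays no role in the analysis. We make the following changes of variables.

- After a congruence, $N=I$.
- We replace $A_i$ with $\sqrt\beta(A_i-b_iI)$ and $z$ with $z/\sqrt\beta$. Then $b=0$ and $\beta=1$.
- The component of $z_k$ in the nullspace of $\mathcal A^*$ is constant and has no effect. We discard it and assume that $\mathcal A^*$ is injective.
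- We subtract the dual solution from $z$ and absorb a multiple of $I$ in $\nu$. Then $C=S^\star$.

In a suitable orthonormal basis,

$$
C=\begin{bmatrix}0&0\\0&\Lambda\end{bmatrix},\qquad Z^\star=\begin{bmatrix}Z_1&0\\0&0\end{bmatrix},
$$

with $Z_1\succ0$, and $\Lambda\succ0$ of order $n_2\ge1$. Subscripts $11$, $12$, $22$ refer to these blocks. Define

$$
\mathcal V=\{y\mid\mathcal A^*(y)_{11}=0\},\qquad\mathcal U=\mathcal V^\perp,
$$

and write $y=(y_u,y_v)$ for the components of $y$ in $\mathcal U$ and $\mathcal V$. Either subspace may be zero. The linear maps

$$
(y_u,\nu)\mapsto\mathcal A^*(y_u)_{11}+\nu I,\qquad y_v\mapsto\mathcal A^*(y_v)_{12}\tag{10}
$$

are injective. For the first, the inner product with $Z_1$ recovers $\nu$. For the second, a nonzero $y_v$ in the nullspace would make $C+\mathcal A^*(\epsilon y_v)$ another optimal slack for small $\epsilon$. In particular, $\mathcal V=\{0\}$ when the data are diagonal.

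### 3.2 Dual potential

By (3), $S_k=S_0+t_kC+\mathcal A^*(y_k)+\nu_kI$, where $y_k=\sum_{i<k}\tau_i\bar z_{i+1}$. Define the convex function

$$
F(t,y)=\min_\nu\big(\nu-\log\det(S_0+tC+\mathcal A^*(y)+\nu I)\big).
$$

Let $S$ be the matrix at the minimizer. Then $Z=S^{-1}$ has unit trace, and

$$
\partial_tF=-\mathbf{tr}(CZ),\qquad g:=\nabla_yF=-\mathcal A(Z).
$$

The second derivative of $F$ in a direction $(a,w)$ is

$$
\min_\eta\|S^{-1/2}(aC+\mathcal A^*(w)+\eta I)S^{-1/2}\|_F^2.\tag{11}
$$

By (5), $h^2\nabla_y^2F\preceq\delta^2I$.

We drop iteration indices and mark the next iterate with $+$. One step is

$$
t^+=t+\tau,\qquad\bar z=z-\tau g,\qquad y^+=y+\tau\bar z,\qquad z^+=z-\tau g^+.\tag{12}
$$

Thus (2) is a momentum method for $F$; compare [14]. The distance $D=d(X^+,X)$ equals

$$
D=F(t,y)-F(t^+,y^+)+\tau\,\partial_tF(t^+,y^+)+\tau\bar z^Tg^+,\tag{13}
$$

and the test (4) reads $\tau^2\|g^+-g\|^2\le2\delta^2D$. Expanding the squares in (12) gives

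$$
\tfrac12\|z^+\|^2-\tfrac12\|z\|^2+\tau\bar z^Tg^+=\tfrac12\tau^2\big(\|g^+-g\|^2-\|g\|^2\big).\tag{14}
$$

### 3.3 The two scales

From here on $s=t^{-1/2}$ and $t$ is large. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if this holds in both directions. The letter $c$ denotes a positive constant that may change from line to line. Unless stated otherwise, constants do not depend on $t$ or $\lambda$.

**Central path** The function $F(t,\cdot)$ has a unique minimizer $y^*(t)$. Both $y^*(t)$ and $F(t,y^*(t))+n_2\log t$ are analytic functions of $1/t$ at zero. Define

$$
q=y-y^*(t),\qquad\xi=(q_u,sq_v),\qquad\Psi(s,\xi)=F(t,y)-F(t,y^*(t)).
$$

Then $\Psi$ extends analytically to a neighborhood of $(0,0)$. In this neighborhood $\nabla_\xi^2\Psi\succ0$ and, for $s\ge0$,

$$
\|\nabla_u\nabla_v\Psi\|\lesssim s+\|\xi_v\|,\qquad\|\partial_s\nabla_u\Psi\|\lesssim\|\xi_v\|+s\|\xi_u\|.\tag{15}
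$$

*Proof.* Let $\Delta=\mathbf{diag}(I,sI)$, $w=(y_u,sy_v)$, and $B=S_0+\mathcal A^*(w_u)+\nu I$. Then

$$
T(s,w,\nu):=\Delta S\Delta=\begin{bmatrix}B_{11}&sB_{12}+\mathcal A^*(w_v)_{12}\\ sB_{21}+\mathcal A^*(w_v)_{21}&\Lambda+s\mathcal A^*(w_v)_{22}+s^2B_{22}\end{bmatrix}
$$

is polynomial in its arguments, and $F+n_2\log t=\min_\nu(\nu-\log\det T)$.

At $s=0$, the matrix $T$ is an injective affine function of $(w,\nu)$, by (10). Moreover $\nu$ differs from $\mathbf{tr}(\mathbf{diag}(Z_1,I)T)$ by a constant. Hence $\nu-\log\det T$ is coercive and has a positive definite Hessian. By the implicit function theorem, its minimizer $(w^*(s),\nu^*(s))$ is analytic near $s=0$. The partial minimizer over $\nu$ is also analytic near $(0,w^*(0))$. This gives the extension of $\Psi$ and its positive definite Hessian.

Changing the signs of $s$ and $w_v$ conjugates $T$ by $\mathbf{diag}(I,-I)$. Therefore $w_u^*$, $\nu^*$, and the minimum value are even in $s$, and $w_v^*$ is odd. This proves analyticity in $s^2=1/t$.

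The same symmetry shows that $\nabla_u\nabla_v\Psi$ and $\partial_s\nabla_u\Psi$ vanish when $s=0$ and $\xi_v=0$. The second also vanishes when $\xi=0$, because $\nabla_\xi\Psi(s,0)=0$. The bounds (15) follow. □

At $y^*(t)$ the matrix $Z$ is strictly feasible. We also note that $g=(\nabla_u\Psi,s\nabla_v\Psi)$ and, by convexity, for all $\xi$,

$$
\Psi\gtrsim\min\{\|\xi\|^2,\|\xi\|\},\qquad\|\nabla_\xi\Psi\|\gtrsim\min\{\|\xi\|,1\}.\tag{16}
$$

Set $p=z-\dot y^*(t)$ and $\bar p=(q^+-q)/\tau$. Since $\dot y^*=O(s^4)$ and $\ddot y^*=O(s^6)$,

$$
\bar p=p-\tau g+O(\tau s^6),\qquad p^+=p-\tau g^++O(\tau s^6),\qquad\bar z=\bar p+O(s^4).\tag{17}
$$

**Length of a step** Define $\omega=\tau(\|\bar p_u\|+s\|\bar p_v\|+s^2)$. There is a constant $c_0>0$ such that

$$
\begin{array}{ll}
D\gtrsim\min\{\omega^2,1\}&\text{if }\|\xi\|\le c_0,\\
D\lesssim\omega^2,\quad\|\xi^+-\xi\|\lesssim\omega,\quad\|g_v^+-g_v\|\lesssim s\omega&\text{if }\|\xi\|\le c_0\text{ and }\omega\le c_0.
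\end{array}\tag{18}
$$

*Proof.* For small $\xi$, the matrix $T$ is close to a fixed positive definite matrix. The norm in (11) is then equivalent to $\|\Delta(aC+\mathcal A^*(w)+\eta I)\Delta\|_F$. By (10), the blocks $11$, $12$, $22$ successively control $\|w_u\|+|\eta|$, $s\|w_v\|$, and $s^2|a|$. Hence the quadratic form (11) is equivalent to

$$
s^4a^2+\|w_u\|^2+s^2\|w_v\|^2.
$$

In the direction $(\tau,\tau\bar z)$ this is of order $\omega^2$.

Along the segment $(t+\theta\tau,\,y+\theta\tau\bar z)$, both $\xi$ and $\log t$ change by $O(\theta\omega)$. The equivalence therefore persists for $\theta\le\min\{1,c/\omega\}$. By (13), $D$ is the integral over $[0,1]$ of $\theta$ times the second derivative along the segment. This gives the bounds on $D$. The bound on $g_v^+-g_v$ follows from the Cauchy–Schwarz inequality for the Hessian. □

The term $s^2$ in $\omega$ is the speed of the central path. It is the reason that long steps can pass the test.

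## 4 Convergence analysis

We call a quantity $o(1)$ if it is below any given threshold when $\lambda$ is large enough and $t$ is then large enough. For the increasing parameter, only $t$ needs to be large. Finitely many thresholds occur, and they determine $\lambda_0$. Under both rules, $\lambda$ and $M$ grow more slowly than any power of $t$.

### 4.1 Energy

**Energy bounds** Let $\mathcal E=\Psi(s,\xi)+\frac12\|z\|^2$. Consider consecutive steps that satisfy (4) and $h\le\tau\le\sqrt t$.

(a) The quantity $1+\mathcal E$ grows in total by at most a factor $1+O(s)$, where $s$ is taken at the first step.

(b) If $\mathcal E=o(1)$, then $\omega=o(1)$ and $\tau\|g\|=o(1)$.

(c) If the sequence of steps is infinite, then $\mathcal E=O(t^{-2\epsilon})$ for some $\epsilon\in(0,1/4)$. Here $\epsilon$ and the constant may depend on the sequence.

*Proof.* From $S_{11}\succ0$, $\lambda_{\min}(S)\le n$, and $C\succeq0$ we obtain $|\nu|\lesssim1+\|y\|$. By (16), $1+\|y\|\lesssim(1+\mathcal E)/s$. The inequalities

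$$
Z_{22}\succeq S_{22}^{-1}\succeq2(t\Lambda)^{-1}-(t\Lambda)^{-1}S_{22}(t\Lambda)^{-1}
$$

then give

$$
\mathbf{tr}(CZ)\ge n_2/t-O(s^3)(1+\mathcal E).\tag{19}
$$

During one step, $\min_yF$ decreases by $n_2\tau/t^++O(\tau^2s^4+\tau s^4)$, and this error is $O(\tau s^3)$. We combine this with (13), (14), the test (4), and (19) at the new point:

$$
\mathcal E^++(1-\delta^2)D+\tfrac12\tau^2\|g\|^2\le\mathcal E+O(\tau s^3)(1+\mathcal E^+).\tag{20}
$$

The sum of the terms $\tau s^3$ from clock $t$ onward is $O(s)$, which proves (a). Part (b) follows from (20) and (18).

For (c), we claim that

$$
D+\tau^2\|g\|^2\gtrsim\tau^2s^2\min\{\mathcal E,1\}.
$$

If $\|\xi\|>c_0$, then $\|g\|\gtrsim s$ by (16). Otherwise $\|g\|^2\gtrsim s^2\Psi$ and $D\gtrsim\min\{\tau^2s^2\|\bar z\|^2,1\}$. The claim then follows from $s\|z\|\le s\|\bar z\|+\|g\|$.

Since $\mathcal E$ is bounded and $\tau\ge h$, inequality (20) becomes

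$$
\mathcal E^+\le(1-c\tau/t)\mathcal E+O(\tau t^{-3/2}).
$$

For $2\epsilon<\min\{c,1/2\}$, the positive increments of $t^{2\epsilon}\mathcal E$ are therefore summable. □

### 4.2 Analysis of one iteration

We separate a slow and a fast part of the deviation from the central path. Near the origin, define

$$
\psi(s,\zeta)=\min_{\xi_u}\Psi(s,\xi_u,\zeta).
$$

This function is analytic, and strongly convex in $\zeta$ with minimum zero at $\zeta=0$. The distance from $\xi_u$ to the minimizer for $\zeta=\xi_v$ is $O(\|g_u\|)$. By (15),

$$
\begin{aligned}
\|\xi_u\|&\lesssim\|g_u\|+(s+\|\xi_v\|)\|\xi_v\|,\\
g_v&=s\nabla\psi(s,\xi_v)+O\big(s(s+\|\xi_v\|)\|g_u\|\big).
\end{aligned}\tag{21}
$$

The *slow amplitude* $R$ and the coupling coefficient $\rho$ are

$$
R=\big(\psi(s,\xi_v)+\tfrac12\|p_v\|^2\big)^{1/2}\asymp\|\xi_v\|+\|p_v\|,\qquad\rho=s(s+R).
$$

Next let $H_0=\nabla_u^2\Psi(0,0)$, and consider the linear map

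$$
g_u^+=g_u+hH_0(p_u-hg_u),\qquad p_u^+=p_u-hg_u^+.
$$

Each eigenvalue $x\in(0,\delta^2]$ of $h^2H_0$ contributes two eigenvalues $1-x\pm i\sqrt{x(1-x)}$, of modulus $\sqrt{1-x}<1$. The map is therefore a strict contraction in some norm. The *fast amplitude* $f$ is this norm of $(g_u,p_u)$.

**Short and medium steps** Suppose $h\le\tau\le\sqrt t/\lambda$, and suppose $\mathcal E$, $\omega$, and $\tau\|g_u\|$ are $o(1)$. Then

$$
R^+\le\big(1-c\tau^2s^2+O(\tau s^2)\big)R+O\big(\tau\rho(\|g_u\|+\|g_u^+\|)+\tau s^6\big),\tag{22}
$$

and, for a matrix $H=H_0+o(1)$,

$$
g_u^+-g_u=\tau H\bar p_u+O\big(\tau\rho(\|\bar p_v\|+sR)+\tau s^4\|g_u\|\big).\tag{23}
$$

If $\tau=h$, then for a constant $\kappa<1$,

$$
f^+\le\kappa f+O\big(\rho(\|p_v\|+sR)+s^6\big).\tag{24}
$$

*Proof.* By (17) and (21),

$$
\|\bar p_v-p_v\|\lesssim\tau(sR+\rho\|g_u\|+s^6).\tag{25}
$$

Since $\xi_v^+=s^+(q_v+\tau\bar p_v)$ and $s^+=s(1+O(\tau s^2))$, we have

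$$
\|\xi_v^+-\xi_v\|\lesssim\tau s(\|\bar p_v\|+sR),\qquad s+\|\xi_v^+\|\lesssim s+R.
$$

To obtain (23), change first $s$ and then $\xi$ in $\nabla_u\Psi$, and apply (15) and (21). Inequality (24) follows from (17), (23), and (25), because the terms of size $o(1)f$ are absorbed in the contraction.

For (22), let $a=\tau s=o(1)$ and $\chi=\nabla\psi(s,\cdot)$. Define the unperturbed step

$$
\pi=p_v-a\chi(\xi_v),\qquad\tilde\zeta=\xi_v+a\pi,\qquad\tilde p=p_v-a\chi(\tilde\zeta).
$$

By (17) and (21), the pair $(\xi_v^+,p_v^+)$ differs from $(\tilde\zeta,\tilde p)$ by

$$
O\big(\tau s^2R+\tau\rho(\|g_u\|+\|g_u^+\|)+\tau s^6\big).
$$

Apply the identity (14) to the unperturbed step. Strong convexity and smoothness of $\psi$ give

$$
\psi(s,\tilde\zeta)+\tfrac12\|\tilde p\|^2-R^2\le-ca^2\|\pi\|^2+O(a^4)\|\pi\|^2-\tfrac12a^2\|\chi(\xi_v)\|^2.
$$

The right-hand side is at most $-ca^2R^2$, with a smaller $c$. Finally, $R$ is a Lipschitz function of $(\xi_v,p_v)$, and replacing $s$ with $s^+$ changes it by a factor $1+O(\tau s^3)$. This proves (22). □

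By part (b) of the energy bounds, the hypotheses hold for every accepted short or medium step with $\mathcal E=o(1)$.

### 4.3 Analysis of one cycle

Throughout this subsection, $\mathcal E=o(1)$ at the start of the cycle. We denote by $s$ its value at the end of the short steps; during these steps it varies by a factor $1+o(1)$. Let $R_0$, $f_0$ be the amplitudes at the start of the cycle. Let $\bar R$ be the largest value of $R$ from the start through the last short step, and put $\bar\rho=s(s+\bar R)$.

**Effect of the short steps** We have

$$
\bar R\le R_0+O(Ms^2\bar R+\bar\rho f_0+Ms^6).\tag{26}
$$

The last two iterates of the short steps satisfy

$$
f\lesssim\bar\rho\bar R+s^6,\qquad\|g\|\lesssim s\bar R+s^6,\tag{27}
$$

and the last one satisfies

$$
f\lesssim\bar\rho(\|p_v\|+Ms\bar R)+s^6.\tag{28}
$$

*Proof.* By (24), the sum of the values of $f$ is $O(f_0+M\bar\rho\bar R+Ms^6)$. Summing (22) and using $\bar\rho\lesssim s$ gives (26).

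For large $\lambda$ we have $\kappa^{M/2-1}\le s^6$. Hence (24) and (21) give (27) throughout the second half of the short steps. In that half, $p_v$ changes by $O(s\bar R+s^6)$ per step. Applying (24) once more over the second half gives (28). □

**Acceptance of medium steps** Suppose the short steps do not end at a checkpoint.

(a) If $\bar R\le s^2$, the trial step $\sqrt t/\lambda$ is accepted.

(b) If $\bar R=O(t^{-\epsilon})$ for a fixed $\epsilon\in(0,1/4)$, the accepted step is at least $t^{\epsilon/3}/2$ for large $t$.

*Proof.* Consider $\tau=\sqrt t/\lambda$ in case (a), and any $\tau\in[h,t^{\epsilon/3}]$ in case (b). By (17), (25), and (27),

$$
\|\bar p_u\|\lesssim\tau(f+s^6),\qquad\|\bar p_v-p_v\|\lesssim\tau(s\bar R+s^6).
$$

In both cases $\tau^2\bar\rho\bar R=o(1)$, so $\omega$ and $\tau\|g_u\|$ are $o(1)$. We can therefore use (23). With (27) and (28), respectively, it gives

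$$
\|g_u^+-g_u\|\lesssim\tau^2(\bar\rho\bar R+s^6),\tag{29}
$$

$$
\|g_u^+-g_u\|\lesssim\tau^2\bar\rho\big(\|\bar p_v\|+(M+\tau)s\bar R\big)+\tau^2s^6.\tag{30}
$$

In case (a), the right-hand side of (29) is $O(s^2/\lambda^2)$. In case (b), the right-hand side of (30) is $O(t^{-\epsilon/3})(s\|\bar p_v\|+s^2)$. In both cases $\tau\|g_u^+-g_u\|=o(\omega)$.

By (18), $\tau\|g_v^+-g_v\|\lesssim\omega/\lambda$ and $D\gtrsim\omega^2$. Hence (4) holds. In case (b), backtracking therefore stops at or before the first size below $t^{\epsilon/3}$. □

**Contraction** If the cycle ends with an accepted medium step $\tau\ge M$, the value $\bar R'$ of the next cycle satisfies

$$
\bar R'\le(1-c\tau^2s^2)\bar R+O(\tau s^6).\tag{31}
$$

*Proof.* Let $\Gamma=f+\|g_u^+\|+s^6$, evaluated for the medium step. We have $\tau\Gamma=o(1)$, by (27) and $\tau g^+=z-z^+$. The next cycle starts with $f_0'\lesssim\tau\Gamma$.

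Inequalities (22) and (26) first give $\bar R'\lesssim\bar R+s$, so the next value of $\bar\rho$ is $O(\bar\rho)$. We apply them again, using $\tau\ge M$ and $M\to\infty$, and obtain

$$
\bar R'\le(1-c\tau^2s^2)\bar R+O(\tau\bar\rho\,\Gamma+\tau s^6).
$$

It remains to bound $\tau\bar\rho\,\Gamma$. We distinguish two cases.

Suppose $\bar R\le s$. The derivation of (29) applies to every accepted medium step. Hence

$$
\tau\bar\rho\,\Gamma\lesssim\tau^3s^4\bar R+\tau^3s^8=o(\tau^2s^2)\bar R+O(\tau s^6).
$$

Suppose $\bar R>s$. The test (4) and the bound $D\lesssim\omega^2$ give $\|g_u^+-g_u\|\lesssim\|\bar p_u\|+\bar\rho$. From (23) we have $\|\bar p_u\|\lesssim\|g_u^+-g_u\|/\tau+\bar\rho$. Since $\tau$ is large, these two inequalities imply $\Gamma\lesssim\bar\rho$. Therefore

$$
\tau\bar\rho\,\Gamma\lesssim\tau s^2\bar R^2=o(\tau^2s^2)\bar R.\qquad\square
$$

### 4.4 Long steps

Call a cycle *settled* if $\mathcal E=o(1)$ at its start and $\bar R\le s^2$. The next statement needs no assumption on the energy.

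**Acceptance of long steps** At a checkpoint with large $t$,

$$
\|q_u\|+\|p_u\|\lesssim\lambda^2s^6,\qquad\|q_v\|+\|p_v\|\lesssim\lambda^2s^4.\tag{32}
$$

The trial step $t/\lambda^2$ is accepted, and the next cycle is settled.

*Proof.* At both iterates in (6) we have $\|\nabla_\xi\Psi\|\lesssim\lambda^2s^5$, so $\|\xi\|\lesssim\lambda^2s^5$ by (16). Together with (21), this gives the bounds on $q$ at both iterates. The step between them has size $h$, so (17) gives the bounds on $p$.

Now take $\tau=1/(\lambda s)^2$. By (17), $\bar p_u=O(s^4)$ and $\bar p_v=O(\lambda^2s^4)$. Therefore

$$
\omega\asymp\lambda^{-2},\qquad\xi_u^+=O(s^2/\lambda^2),\qquad\xi_v^+=O(s^3).
$$

It follows that $g^+=O(s^2/\lambda^2)$ and $\tau\|g^+-g\|\lesssim\lambda^{-4}$. Since $\sqrt D\gtrsim\lambda^{-2}$ by (18), the test holds for large $\lambda$.

By (21), $g_v^+=O(s^4)$. Hence (17) gives $p_v^+=O(s^2/\lambda^2)$ and $p_u^+=O(\lambda^{-4})$. The next cycle thus starts with

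$$
\mathcal E\lesssim\lambda^{-8},\qquad f_0\lesssim\lambda^{-4},\qquad R_0\lesssim s^2/\lambda^2.
$$

By (26), it has $\bar R\lesssim s^2/\lambda^2$, and so it is settled. □

### 4.5 Proof of the main result

**From a settled cycle to a checkpoint** Start from a settled cycle. Until a checkpoint occurs, the energy remains $o(1)$, by part (a) of the energy bounds. In a settled cycle without a checkpoint, the step $\sqrt t/\lambda$ is accepted, and the clock grows by a factor $1+O(s)$. By (31), the quantity $Q=\bar R/s^5$ satisfies

$$
Q'\le(1-c/\lambda^2)Q+O(1/\lambda).
$$

Initially $Q\le s^{-3}$. The recursion preserves this bound, so the cycles remain settled.

After $O(\lambda^2\log t)$ cycles we have $Q\lesssim\lambda$, unless a checkpoint has occurred earlier. Over that many cycles, $t$ and $\lambda$ change by factors $1+o(1)$. Now (27) gives $\|g\|\lesssim\lambda s^6$ at the last two short iterates, and this implies (6) for large $\lambda$. A settled cycle is therefore followed by a checkpoint within $O(\lambda^2\log t)$ cycles, and no step is rejected on the way.

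**There are infinitely many checkpoints** Suppose not. Then all late steps satisfy $\tau\le\sqrt t$, so $\mathcal E=O(t^{-2\epsilon})$ and $\bar R=O(t^{-\epsilon})$. The accepted medium steps eventually satisfy $\tau\ge t^{\epsilon/3}/2\ge M$. By (31), the quantity $P=\bar R/s^4$ satisfies

$$
P'\le(1-c\tau^2s^2)P+O(\tau s^2).
$$

The clock advances by $O(\tau)$ per cycle and tends to infinity, so $\sum\tau s^2=\infty$. Since $\tau\to\infty$, it follows that $P\to0$. The cycles are then eventually settled, and another checkpoint occurs. This is a contradiction.

**Iteration count** Take a checkpoint late enough for Section 4.4 to apply. By induction, no later trial step is rejected. Consecutive checkpoints are separated by $O(\lambda^2\log t)$ cycles of $O(\lambda\log t)$ iterations each. Between them the clock grows by a factor between $1+\lambda^{-2}$ and $3$. Hence $O(\lambda^2\log t_k)$ checkpoints occur before iteration $k$, and

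$$
k\le k_0+O(\lambda^5\log^3t_k)
$$

for some $k_0$. This proves (8).

For diagonal data, $\mathcal V=\{0\}$ and $R=0$. By (27), every late cycle then contains a checkpoint. The count becomes $k\le k_0+O(\lambda^3\log^2t_k)$.

**Error at the checkpoints** The last checkpoint $j\le k$ has $t_j\ge t_k/3$. The bounds on $r_j$ and $z_j$ in (9) follow from (6) and (32).

By (32), the matrix $T$ differs by $O(\lambda^2s^5)$ from its value $T^*(s)$ on the central path. The diagonal blocks of $T^*(s)^{-1}$ are even in $s$, and its off-diagonal blocks are odd. Therefore

$$
Z_j=\Delta T^{-1}\Delta=Z^\infty+O(s^2),\qquad Z^\infty=\mathbf{diag}\big(T^*(0)_{11}^{-1},\,0\big).
$$

The matrix $Z^\infty$ is feasible because $r_j\to0$, and it is optimal because $CZ^\infty=0$. Returning to the original coordinates and applying $\Pi_E$ gives the first bound in (9). □

## 5 Comparison with bounded steps

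We keep assumptions 1 and 2.

**Bounded steps** If the steps in (2) satisfy (4) and lie in a fixed interval $[h,\tau_{\max}]$, then every convex combination of $X_0,\dots,X_k$ is at distance at least $c/(k+1)$ from the solution set.

*Proof.* The energy is bounded, by Section 4.1. Hence (19) and $S^\star\ne0$ give $\mathbf{tr}(S^\star X_i)\ge c/(i+1)$ for all $i$. This linear function vanishes on the solution set. □

**Constant steps for the centering problem** Suppose $\mathcal U$ and $\mathcal V$ are both nonzero. Apply the method of [12] with a small $\mu>0$ and any constant steps $\tau,\sigma>0$. Then the Jacobian of the iteration at its fixed point has spectral radius $\varrho\ge1-O(\sqrt\mu)$, uniformly in $\tau$ and $\sigma$.

*Proof.* With the term $\mu\phi$ in the objective, the left-hand side of (3) is multiplied by $1/\alpha=1+\tau\mu$. The matrices of the form $C/\mu+\mathcal A^*(y)+\nu I$ form an invariant set, on which

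$$
y^+=\alpha\big(y+\tau(z-\sigma g)\big),\qquad z^+=z-\sigma g^+.
$$

Here $g=\nabla_yF(1/\mu,y)$, with $S_0$ replaced by zero. Section 3.3 applies unchanged. It shows that the extreme eigenvalues of $\nabla_y^2F$ at the fixed point satisfy $\eta_{\min}/\eta_{\max}\lesssim\mu$.

Each eigenvalue $\eta$ contributes a $2\times2$ block to the Jacobian. The characteristic polynomial of this block has the value $\alpha\sigma\tau\eta$ at $1$. If $\varrho<1$, this value lies between $(1-\varrho)^2$ and $4$. Hence $(1-\varrho)^2\le4\eta_{\min}/\eta_{\max}\lesssim\mu$. □

In this case, even with the best constant steps, the linearized method needs at least order $\mu^{-1/2}$ iterations per digit of accuracy. With long steps and a constant parameter, the iteration (2) reaches the clock value $1/\mu$ in $O(\log^3(1/\mu))$ iterations.

## 6 Conclusions

We studied the Bregman primal–dual method with a barrier kernel, applied directly to a normalized SDP with a strictly complementary solution and a unique nonzero dual slack. Three nested step lengths, all satisfying the original line search condition, reduce the error at the checkpoints from order $1/k$ to at most $\exp(-k^{1/3-o(1)})$.

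The result is asymptotic. We have not bounded the length of the initial phase in terms of the data, analyzed rounding errors, or tested the rule numerically. We also do not know whether the exponent $1/3$ is optimal for rules that use no spectral information. Without the two assumptions the potential can have more than two scales. In that case we have only the bound (7), for strictly feasible problems, and it remains open how fast the clock can grow.
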